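\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\tS}{\tilde{S}}

\title{Posterior convergence and divergence of covariance entries\\
in high-dimensional Bayesian DAG models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian directed acyclic graph (DAG) models estimate a large covariance matrix
through a sparse Cholesky factor of its inverse. Posterior convergence rates are
known for the factor and for the inverse. We ask whether the posterior also learns
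the individual variances and covariances. We consider DAG-Wishart priors with a
small edge probability $q$, and true models with bounded eigenvalues and boundedly
many parents per vertex. With $p$ variables, $n$ observations and $t=p\log(1/q)/n$,
the worst-case posterior error in a single covariance entry is shown to be of order
$\sqrt t\,e^{\Theta(t)}$, already with two parents per vertex. Hence uniform
consistency holds if and only if $t\to0$, and a posterior variance can be
exponentially too large although every regression in the model is estimated
consistently. The proof constructs, from expander graphs, well-conditioned sparse
triangular matrices whose inverses have a delocalized column. We also show that a
minimum signal condition restores the rate of the sample covariance matrix. When
the matrix of edge weights is a strict contraction we find the exact rate, which
changes at a threshold of Kesten--Stigum type.
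\end{abstract}

\section{Introduction}

When the number of variables is comparable to the sample size or exceeds it, a
covariance matrix $\Sigma$ is usually estimated under a structural constraint. For
ordered variables, a convenient constraint is sparsity of the factor $L$ in the
modified Cholesky decomposition $\Omega=\Sigma^{-1}=LD^{-1}L^T$. The non-zero
entries of $L$ are the edges of a directed acyclic graph (DAG), and the problem
splits into $p$ sparse regressions, one for each variable on its parents. The
covariance matrix is recovered at the end by inverting $L$.

In this paper, we study this last step. An entry of $L^{-1}$ is a sum over all
directed paths between two vertices, so a single variance can depend on all $p$
regressions. The sample covariance matrix estimates every entry of $\Sigma$ at the
rate $\sqrt{\log p/n}$ without using any sparsity. Does the posterior of a
correctly specified sparse DAG model do as well? Is it at least consistent for
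one variance?

The frequentist literature mostly uses other losses. R\"utimann and B\"uhlmann
\cite{RB} estimate both $\Sigma$ and $\Omega$ from a selected DAG, and prove
entrywise consistency for $\Omega$ under a lower bound on the non-zero partial
correlations. In their denser simulations, the method loses its advantage over the
graphical lasso for $\Sigma$ and keeps it for $\Omega$. Verzelen \cite{V} obtains
oracle inequalities in Kullback--Leibler loss, and van de Geer and B\"uhlmann
\cite{GB} obtain Frobenius rates for the edge weights.

In the Bayesian literature, Ben-David et al.\ \cite{BLMR} define conjugate
DAG-Wishart priors for arbitrary DAGs. Cao, Khare and Ghosh \cite{CKG} combine them
with independent Bernoulli edges, and study graph selection and estimation of
$\Omega$ under a minimum signal condition; see \cite{CKG2} for other graph priors.
A feature of their setting is that the number of parents of a vertex is bounded
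while the number of its children is not, so that hubs are allowed. Lee, Lee and Lin
\cite{LLL} use an empirical prior and obtain minimax or nearly minimax rates for $L$
without a signal condition. Their rates for $\Omega$ bound the number of children
as well. With hubs and weak edges, these results give information on $\Sigma$ only
through the Frobenius error of $L$, and so only when $p$ is small compared with $n$.

Our goal is to determine the entrywise behavior of $\Sigma$ under the hierarchical
prior of \cite{CKG}. Let $q$ be the prior edge probability and $t=p\log(1/q)/n$. We
show that the {\it worst-case error in one entry} is $\sqrt t\,e^{\Theta(t)}$
(Theorem~\ref{thm1}). For small $t$, one entry is therefore as hard for the
posterior as the whole Cholesky factor in Frobenius norm. For large $t$, a variance
that is bounded under the true model can exceed $e^{ct}$ with posterior probability
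tending to one. Two parents per vertex and fixed eigenvalue bounds suffice for
this. We then give two conditions that remove the factor $p$. A {\it minimum
signal condition} gives the rate of the sample covariance matrix, whatever the
numbers of children (Theorem~\ref{thm2}). If instead the edge weights form a
matrix of norm at most $\theta<1$, and there are at most $d$ parents per vertex,
the exact rate is a power of $\log(1/q)/n$ whose exponent has a {\it transition at
$d\theta^2=1$} (Theorem~\ref{thm3}).

It is well known that selection procedures behave poorly near coefficients that are
too small to detect; see Leeb and P\"otscher \cite{LP}, and Zhao \cite{Z} for causal
effects near one weak edge. The issue here is whether many such errors can add up
in one entry. For a well-conditioned matrix with boundedly many non-zero entries in
each row and column, the argument of Demko, Moss and Smith \cite{DMS} shows that
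each column of the inverse is concentrated on few coordinates. Our main tool
(Proposition~\ref{prop}) shows that this fails for triangular matrices when only
the columns are sparse.

Section~\ref{sec2} collects notation, and Section~\ref{sec3} describes the prior and
the posterior. The results are stated in Section~\ref{sec4} and proved in
Sections~\ref{sec5} and~\ref{sec6}. Section~\ref{sec7} compares them with existing
rates.

\section{Preliminaries}\label{sec2}

We write $\|B\|$, $\|B\|_F$ and $\|B\|_{\max}$ for the spectral norm, the Frobenius
norm and the largest absolute entry of a matrix $B$, and $e_1,\dots,e_p$ for the
standard basis. For positive definite $B$, let
$B_{i|M}=B_{ii}-B_{iM}B_{MM}^{-1}B_{Mi}$. If each column of $B$ has at most $k$
non-zero entries, then
\begin{equation}\label{rowbound}
\|B\|^2\le k\max_j\sum_i B_{ji}^2,
\end{equation}
because $\|B^Tv\|_2^2\le k\sum_i\sum_jB_{ji}^2v_j^2$ by the Cauchy--Schwarz
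inequality.

\subsection{Gaussian DAG models}

As in \cite{CKG}, the ordering of the vertices $1,\dots,p$ is known, and edges point
from larger to smaller labels. Let $pa_i(\DD)$ be the set of parents of $i$ in a DAG
$\DD$, and let $\nu_i(\DD)$ be its size. Write $\Omega=LD^{-1}L^T$ with $L$ unit lower
triangular and $D$ diagonal, and put $A=I-L$ and $R=L^{-1}$. The distribution
$N_p(0,\Sigma)$ belongs to the DAG model of $\DD$ if $A_{ji}=0$ for all
$j\notin pa_i(\DD)$. Equivalently,
\begin{equation}\label{sem}
y_i=\sum_{j\in pa_i(\DD)}A_{ji}y_j+\varepsilon_i,\qquad 1\le i\le p,
\end{equation}
with innovations $\varepsilon\sim N_p(0,D)$. Thus $y=R^T\varepsilon$ and
$\Sigma=R^TDR$. We call $A_{ji}$ the weight of the edge from $j$ to $i$. The total
effect $R_{ji}$ is the sum, over directed paths from $j$ to $i$, of the products of
the weights.

\subsection{DAG-Wishart distribution}

The DAG-Wishart distribution of \cite{BLMR}, with positive definite scale matrix $U$
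and shapes $\alpha_i(\DD)>\nu_i(\DD)+2$, has density proportional to
$$
\exp\{-\tfrac12\operatorname{tr}(LD^{-1}L^TU)\}\prod_{i=1}^pD_{ii}^{-\alpha_i(\DD)/2}
$$
in the free entries of $(D,L)$. We take shapes of the form
$\alpha_i(\DD)=\nu+2+2a_\nu$, where $\nu=\nu_i(\DD)$ and $a_\nu>0$. Completing the
square shows that the pairs $(D_{ii},Ae_i)$ are independent, and that for
$M=pa_i(\DD)$,
\begin{equation}\label{nig}
U_{i|M}/D_{ii}\sim\chi^2_{2a_\nu},\qquad
A_{Mi}\mid D_{ii}\sim N(U_{MM}^{-1}U_{Mi},\,D_{ii}U_{MM}^{-1}).
\end{equation}

\section{Model specification}\label{sec3}

We use the hierarchical model of \cite{CKG}. Each edge belongs to $\DD$ independently
with probability $q$. Given $\DD$, the pair $(D,L)$ is DAG-Wishart. Given $(D,L)$,
the $n$ rows of the data matrix $\bm Y$ are independent $N_p(0,\Sigma)$ vectors.

Let $S=\bm Y^T\bm Y/n$, $\tS=S+U/n$ and $\rho=q/(1-q)$. The prior and the likelihood
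both factor over the vertices, so the triples $(pa_i(\DD),D_{ii},Ae_i)$ are
independent under the posterior $\Pi(\cdot\mid\bm Y)$. For
$M\subseteq\{i+1,\dots,p\}$ of size $\nu$, the posterior probability that
$pa_i(\DD)=M$ is
\begin{equation}\label{score}
\pi_i(M\mid\bm Y)\propto\rho^{\nu}\,
\frac{\Gamma(n/2+a_\nu)}{\Gamma(a_\nu)}\,
\frac{\det(U_{MM})^{1/2}\,(U_{i|M})^{a_\nu}}
{\det(n\tS_{MM})^{1/2}\,(n\tS_{i|M})^{n/2+a_\nu}}.
\end{equation}
Given $\bm Y$ and $pa_i(\DD)=M$, we have
\begin{equation}\label{post}
n\tS_{i|M}/D_{ii}\sim\chi^2_{n+2a_\nu},\qquad
A_{Mi}\mid D_{ii}\sim N\big(\hat\beta^M,\,D_{ii}(n\tS_{MM})^{-1}\big),
\end{equation}
where $\hat\beta^M=\tS_{MM}^{-1}\tS_{Mi}$. Vectors indexed by $M$ are padded with
zeros when convenient.

\section{Covariance estimation: main results}\label{sec4}

Let $p\ge2$, $q$ and $U$ depend on $n$, and let the data come from
$N_p(0,\Sigma_0)$. A subscript $0$ marks true values, and $\DD_0$ is the DAG of the
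non-zero entries of $A_0$. Set
$$
\bar p=\max(n,p),\qquad \tau=\sqrt{\frac{\log\bar p}{n}},\qquad
\lambda=\sqrt{\frac{\log(1/q)}{n}},\qquad t=p\lambda^2 .
$$
We use three assumptions, and comment on each in turn.

\begin{assumption}
For fixed $d\ge1$ and $\epsilon_0\in(0,1)$, the matrix $\Omega_0$ lies in the class
$\mathcal C_p(d,\epsilon_0)$ of matrices with eigenvalues in
$[\epsilon_0,\epsilon_0^{-1}]$ and with $\max_i\nu_i(\DD_0)\le d$.
\end{assumption}

\noindent
These are the eigenvalue and sparsity conditions of \cite{CKG}, with bounds that do
not vary with $n$. They imply $\epsilon_0\le(D_0)_{ii}\le\epsilon_0^{-1}$ and
$\|L_0\|,\|R_0\|\le\epsilon_0^{-1}$.

\begin{assumption}
The positive numbers $a_0,a_1,\dots$ are fixed, and the eigenvalues of $U$ lie in a
fixed interval $[\delta_1,\delta_2]\subset(0,\infty)$.
\end{assumption}

\noindent
This covers the choice $U=I$, $\alpha_i=\nu_i+10$ used in the experiments of
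\cite{CKG}, as well as shapes that grow faster in $\nu_i$.

\begin{assumption}
As $n\to\infty$ we have $\lambda\to0$, and $q\le\bar p^{-C_0}$ for a sufficiently
large constant $C_0$.
\end{assumption}

\noindent
The second condition says that $\tau\le\lambda/\sqrt{C_0}$, so that the prior
penalty for an edge dominates the noise. It allows polynomially small $q$, and also
the much smaller $q$ of \cite{CKG}. The posterior will be seen to detect weights
down to the order $\lambda$.

The letters $c$ and $C$ denote positive constants that may change from line to line.
They, and the required size of $C_0$, depend only on
$d,\epsilon_0,\delta_1,\delta_2,(a_\nu)$, and on $\theta$ in Theorem~\ref{thm3}. In
particular, $c$ and $C$ do not depend on $C_0$. Let $\bar P$ and $\bar E$ refer to the
true distribution of the data. An event $\mathcal B$ involving the data and a
posterior draw holds {\it with high probability} if
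$\bar E\,\Pi(\mathcal B\mid\bm Y)\to1$, uniformly over the true matrices considered.
In lower bounds, the true matrix and the vertices are non-random and may depend
on $n$.

Our first result determines the worst-case error over $\mathcal C_p(d,\epsilon_0)$.

\begin{theorem}[Worst-case rate]\label{thm1}
Let Assumptions 1--3 hold.
\begin{itemize}
\item[(a)] With high probability,
$\|\Sigma-\Sigma_0\|_{\max}\le\|\Sigma-\Sigma_0\|\le C\sqrt t\,e^{Ct}$.
\end{itemize}
There is an absolute constant $\epsilon_*>0$ such that, if $d\ge2$ and
$\epsilon_0\le\epsilon_*$, the following also hold.
\begin{itemize}
\item[(b)] There exist $\Omega_0\in\mathcal C_p(2,\epsilon_*)$ and vertices $i,j$
such that $(\Sigma_0)_{ij}\ge c\min(1,\sqrt t)$, while $\Sigma_{ij}=0$ with high
probability.
\item[(c)] If $t\ge C$, there exist $\Omega_0\in\mathcal C_p(2,\epsilon_*)$ and a
vertex $i$ such that $\Sigma_{ii}\ge e^{ct}$ with high probability.
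\end{itemize}
\end{theorem}

\noindent
Since $(\Sigma_0)_{ii}\le\epsilon_*^{-1}$, parts (b) and (c) together give an error
of at least $c\sqrt t\,e^{ct}$ in one entry for every $t$. This matches (a) up to
the constants, and yields the following criterion.

\begin{cor}[Criterion for consistency]
Under Assumptions 1--3 with $d\ge2$ and $\epsilon_0\le\epsilon_*$, the posterior of
$\Sigma$ is entrywise consistent, uniformly over $\mathcal C_p(d,\epsilon_0)$, if and
only if $p\log(1/q)=o(n)$.
\end{cor}

The next result shows that sampling errors alone do not accumulate along paths, so
that the failure is due to weak edges.

\begin{theorem}[Rate under a signal condition]\label{thm2}
Let Assumptions 1--3 hold. There is a constant $C_1$ such that, if every non-zero
entry of $A_0$ exceeds $C_1\lambda$ in absolute value, then
$\|\Sigma-\Sigma_0\|_{\max}\le C\tau$ with high probability.
\end{theorem}

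Weak edges can be allowed if effects are damped along paths. The rate then depends
on how the damping compares with the branching of the graph.

\begin{theorem}[Exact rate for contractive models]\label{thm3}
Let Assumptions 1--3 hold with $d\ge2$. Fix $\theta\in(0,1)$ and put
$$
\gamma=\min\Big\{1,\ \frac{2\log(1/\theta)}{\log d}\Big\}.
$$
\begin{itemize}
\item[(a)] If $\|A_0\|\le\theta$, then
$\|\Sigma-\Sigma_0\|_{\max}\le C\lambda^\gamma$ with high probability.
\item[(b)] If $\epsilon_0\le(1-\theta)^2$ and $t\ge1$, there exist
$\Omega_0\in\mathcal C_p(d,\epsilon_0)$ with $\|A_0\|\le\theta$ and vertices $i,j$
such that $(\Sigma_0)_{ij}\ge c\lambda^\gamma$, while $\Sigma_{ij}=0$ with high
probability.
\end{itemize}
\end{theorem}

\noindent
The rate equals the detection level $\lambda$ exactly when $d\theta^2\le1$, with no
logarithmic loss at equality. This is the same condition as in the Kesten--Stigum
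theory of branching processes \cite{KS} and in the Evans--Schulman bound for noisy
circuits \cite{ES}.

\begin{remark}
The proofs give all three theorems for the total effects $R_{ji}$ as well, with an
off-diagonal entry of $R$ in Theorem~\ref{thm1}(c).
\end{remark}

\begin{remark}
In \cite{CKG}, $\lambda^2$ is of order $(\log p/n)^{1/(2+k)}$ for a fixed $k>0$, and
the prior is restricted to DAGs whose number of edges is at most of order
$(n/\log p)^{(1+k)/(2+k)}$. Take $p=\lfloor\sqrt n\rfloor$, $U=I$ and
$\alpha_i=\nu_i+10$. The model in Theorem~\ref{thm1}(c) then satisfies all the
assumptions of \cite{CKG} except the signal condition. Our proof shows that the
posterior concentrates on one DAG with at most $2p$ edges, so the restriction has no
effect in the limit. A posterior variance therefore exceeds $\exp(cn^{k/(4+2k)})$,
although $p$ is much smaller than $n$.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec5}

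We first describe the posterior one column at a time, and then construct the true
models. Assumptions 1--3 are in force, $n$ is large, and $E=A-A_0=L_0-L$. The first
lemma uses two familiar devices: a first moment bound on the model size, as in
\cite{CSV}, and comparisons between neighboring models, as in \cite{YWJ}.

\begin{lemma}\label{lem1}
There are constants $c_1,C_1>0$ such that, with high probability, for every $i$:
\begin{itemize}
\item[(i)] $\nu_i(\DD)\le d$;
\item[(ii)] $|A_{ji}|\ge c_1\lambda$ and $|(\Sigma_0Ee_i)_j|\le C\tau$ for all
$j\in pa_i(\DD)$;
\item[(iii)] $\|Ee_i\|_1\le C_1\lambda$ and
$|D_{ii}-(D_0)_{ii}|\le C(\tau+\|Ee_i\|_2^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \cite[Lemma A.3]{BL}, $\bar P(|S_{jk}-(\Sigma_0)_{jk}|\ge x)\le Ce^{-cnx^2}$ for
$0\le x\le c$. Hence the event $G=\{\|\tS-\Sigma_0\|_{\max}\le C\tau\}$ has
probability tending to one. On $G$, all principal submatrices of $\tS$ of order at
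most $d+2$ have eigenvalues in $[\epsilon_0/2,2/\epsilon_0]$. Fix $i$, and put
$\beta=A_0e_i$ and $M_0=pa_i(\DD_0)$.

Let $f_0$ be the true density of column $i$ of $\bm Y$ given the later columns, and
let $f_M$ be its prior predictive density with parent set $M$. Then
$\pi_i(M\mid\bm Y)\propto\rho^{|M|}f_M$ and $\bar E(f_M/f_0)=1$. Consider the cube of
side $1/n$ centered at $(\beta_{M_0},(D_0)_{ii})$. On $G$, the log-likelihood has
gradient $O(n)$ on this cube, and by (\ref{nig}) the prior density is at least $c$
there. So $f_{M_0}/f_0\ge cn^{-d-1}$ on $G$. Summing over $i$, we get
$$
\bar E\big[1_G\,\Pi(\max_i\nu_i(\DD)>d\mid\bm Y)\big]
\le Cp\,n^{d+1}\rho^{-d}\sum_{k>d}(p\rho)^k\le C\bar p^{\,2d+3}q\to0 .
$$
This proves (i).

We now work on $G$. By (\ref{score}), for $|M|\le d+1$ and up to a term free of $M$,
$$
\log\pi_i(M\mid\bm Y)=-n\lambda^2|M|-\tfrac n2\log\tS_{i|M}+O(\log n).
$$
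The last term is at most $n\lambda^2/8$ in absolute value when $C_0$ is large. Let
$g^M=\tS(e_i-\hat\beta^M)$, which vanishes on $M$. For $j>i$ outside $M$, the usual
formulas for adding a regressor give
$$
\tS_{i|M}-\tS_{i|M\cup\{j\}}=(g_j^M)^2/\tS_{j|M}
=\tS_{j|M}\big(\hat\beta_j^{M\cup\{j\}}\big)^2 .
$$
Let $|M|\le d$, and take $c_1$ small and $C$ large. If
$|\hat\beta^M_j|<2c_1\lambda$ for some $j\in M$, the last two displays show that
deleting $j$ multiplies $\pi_i$ by at least $e^{n\lambda^2/2}=q^{-1/2}$. If
$|g_j^M|>C\lambda$ for some $j>i$, adding $j$ does the same. Each set can be reached
from at most $p$ others by one such move, so all these sets $M$ together have
posterior probability at most $pq^{1/2}$. Since $p^2q^{1/2}\to0$, with high
probability $M=pa_i(\DD)$ satisfies, for every $i$,
\begin{equation}\label{stable}
|\hat\beta^M_j|\ge2c_1\lambda\quad(j\in M),\qquad |g_j^M|\le C\lambda\quad(j>i).
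\end{equation}

Put $b=\hat\beta^M-\beta$. For $j>i$ we have $(\Sigma_0(e_i-\beta))_j=0$. As
$\|\hat\beta^M\|_1\le C$, it follows that $(\Sigma_0b)_j=-g^M_j+O(\tau)$. This is
$O(\tau)$ for $j\in M$ and $O(\lambda)$ for all $j>i$. The vector $b$ has at most
$2d$ non-zero entries, so
$\epsilon_0\|b\|_2^2\le b^T\Sigma_0b\le C\lambda\|b\|_2$ and $\|b\|_1\le C\lambda$.
Also,
$$
\tS_{i|M}=(e_i-\hat\beta^M)^T\tS(e_i-\hat\beta^M)=(D_0)_{ii}+b^T\Sigma_0b+O(\tau).
$$
Finally, (\ref{post}), normal and chi-square tail bounds, and a union bound over $i$
give $\|Ae_i-\hat\beta^M\|_1+|D_{ii}-\tS_{i|M}|\le C\tau$ for all $i$, with high
probability. Together with (\ref{stable}) and $\tau\le\lambda/\sqrt{C_0}$, these
bounds prove (ii) and (iii).
\end{proof}

Call a vertex $i$ {\it strong} if every non-zero entry of $A_0e_i$ exceeds
$C_1\lambda$ in absolute value. A vertex without parents is strong.

\begin{lemma}\label{lem2}
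There is a constant $c_2\in(0,1]$ such that the following hold with high probability.
Every strong vertex $i$ has $pa_i(\DD)=pa_i(\DD_0)$ and $\|Ee_i\|_2\le C\tau$. Every
vertex $i$ with $\|A_0e_i\|_2\le c_2\lambda$ has $pa_i(\DD)=\emptyset$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem1}, and let $M=pa_i(\DD)$. If $i$ is strong, then
$M\supseteq pa_i(\DD_0)$ by (iii). So $Ee_i$ is supported on $M$, and (ii) gives
$\|Ee_i\|_2\le C\tau<c_1\lambda$. By (ii) again, $M$ contains no false parent. If
$\|A_0e_i\|_2\le c_2\lambda$, the identity
$(\Sigma_0)_{MM}A_{Mi}=(\Sigma_0Ee_i)_M+(\Sigma_0A_0e_i)_M$ gives
$\|A_{Mi}\|_2\le C(\tau+c_2\lambda)$. This is less than $c_1\lambda$ for small $c_2$,
so $M$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
By Lemma~\ref{lem1}, $\|E\|_F^2\le Ct$ and $\|D-D_0\|\le C\lambda\le C\sqrt t$. Write
$L=L_0(I-B)$, where $B=R_0E$ is strictly lower triangular. We use the classical
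argument for Carleman's resolvent inequality. The singular values
$s_1\le\dots\le s_p$ of $I-B$ have product $1$ and sum of squares $p+\|B\|_F^2$.
Hence
$$
s_1^{-2}=\prod_{k\ge2}s_k^2\le\exp\sum_{k\ge2}(s_k^2-1)\le\exp(1+\|B\|_F^2),
$$
and $\|R\|\le Ce^{Ct}$. The result follows from $R-R_0=RER_0$ and
\begin{equation}\label{decomp}
\Sigma-\Sigma_0=(R-R_0)^TDR+R_0^T(D-D_0)R+R_0^TD_0(R-R_0).\qedhere
\end{equation}
\end{proof}

For the lower bounds, we need a model in which one variable collects the normalized
sum of $N$ others without attenuation. A binary tree with weights $2^{-1/2}$ does
this, but each level adds a unit of variance, so the eigenvalues are unbounded.
Smaller weights keep the eigenvalues bounded and lose a power of $N$. The next
proposition avoids both defects. By a {\it network} we mean a system (\ref{sem}) on a
finite DAG, labeled so that edges point to smaller labels.

\begin{proposition}\label{prop}
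There is an absolute constant $K$ with the following property. For every $N=16^l$,
$l\ge0$, there is a network with Cholesky factor $L_N$, with $N$ parentless vertices
called inputs, and with an output vertex $o$, such that:
\begin{itemize}
\item[(i)] there are at most $KN$ vertices, each with at most two parents;
\item[(ii)] $\|L_N\|\le K$ and $\|L_N^{-1}\|\le K$;
\item[(iii)] every weight is at least $N^{-1/4}/K$ in absolute value;
\item[(iv)] the total effect of each input on $o$ is $N^{-1/2}$.
\end{itemize}
For $N=1$, the network is a single vertex.
\end{proposition}

\noindent
The construction is recursive. One subnetwork computes the sum, and a second
computes the error made by the first, which is then canceled. This is the
feedforward principle of Black's amplifier \cite{Bl}. Expanders damp all directions
other than the sum; they serve a related purpose in Pippenger's noisy circuits
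\cite{P}.

\begin{proof}
Let $l\ge1$ and $u_k=2^{-k}(1,\dots,1)^T\in\mathbb R^{4^k}$. Marcus, Spielman and
Srivastava \cite{MSS} prove that, for every degree $\Delta\ge3$ and every even number
of vertices, there is a $\Delta$-regular bipartite multigraph whose non-trivial
eigenvalues are at most $2\sqrt{\Delta-1}$ in absolute value. Take $\Delta=100$ and
divide the biadjacency matrix by $100$. This gives a doubly stochastic matrix $P_k$
of order $4^k$ with $\|P_k-u_ku_k^T\|\le1/5$. For $k\ge1$, put
$Q_k=\tfrac12\{I_{4^{k-1}}\otimes(1,1,1,1)\}P_k$. Then $\|Q_k\|=1$ and
\begin{equation}\label{Q}
Q_ku_k=u_{k-1},\qquad Q_k^Tu_{k-1}=u_k,\qquad
\|Q_kx\|_2\le\tfrac15\|x\|_2\ \text{ for }x\perp u_k .
\end{equation}
The entries of $Q_k$ are non-negative multiples of $1/200$ and its row sums are $2$.
So each row has at most $400$ non-zero entries.

{\it Step 1: a network with $4^l$ inputs.} Let $w$ range over binary words of length
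$|w|\le l$, and write $k=l-|w|$. To each $w$ attach a vector of variables
$x_w\in\mathbb R^{4^k}$ and one more variable $z_w$, with innovations $\xi_w$ and
$\zeta_w$. The inputs are $x_\emptyset=\xi_\emptyset$ and the output is
$z_\emptyset$. If $k=0$, let $z_w=x_w+\zeta_w$. If $k\ge1$, let
\begin{equation}\label{net}
\begin{aligned}
x_{w0}&=\tfrac12Q_kx_w+\xi_{w0},\\
x_{w1}&=2Q_kx_w-4z_{w0}u_{k-1}+\xi_{w1},\\
z_w&=2z_{w0}+\tfrac12z_{w1}+\zeta_w .
\end{aligned}
\end{equation}
This system is acyclic: evaluate $x_w$, then all variables whose words begin with
$w0$, then all those whose words begin with $w1$, and then $z_w$. It has
$\sum_{k=0}^l2^{l-k}(4^k+1)\le4^{l+1}$ vertices, each with at most $401$ parents, and
its weights are at least $2^{-l}/400$ in absolute value. Each of the six kinds of
terms in the equations forms a direct sum over $w$. Their norms are
$1,\frac12,2,4,2,\frac12$, so the Cholesky factor has norm at most $11$.

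To bound its inverse, let the innovations form an arbitrary vector of Euclidean
norm one. Put
$$
\mu_w=u_k^Tx_w,\qquad x_w^\perp=x_w-\mu_wu_k,\qquad r_w=z_w-\mu_w,
$$
and split $\xi_w=\bar\xi_wu_k+\xi_w^\perp$ in the same way. For $k=0$ we have
$r_w=\zeta_w$. For $k\ge1$, (\ref{Q}) and (\ref{net}) give
$$
\mu_{w0}=\tfrac12\mu_w+\bar\xi_{w0},\qquad
\mu_{w1}=2\mu_w-4z_{w0}+\bar\xi_{w1}=-4r_{w0}-4\bar\xi_{w0}+\bar\xi_{w1}.
$$
Substitute $z_{w1}=\mu_{w1}+r_{w1}$ and the first expression for $\mu_{w1}$ into the
equation for $z_w$. The terms in $z_{w0}$ cancel, and we obtain
\begin{equation}\label{r}
r_w=\tfrac12r_{w1}+\tfrac12\bar\xi_{w1}+\zeta_w .
\end{equation}
Moreover, $x_{w0}^\perp=\frac12Q_kx_w^\perp+\xi_{w0}^\perp$ and
$x_{w1}^\perp=2Q_kx_w^\perp+\xi_{w1}^\perp$. Collect each family over all words. The
triangle inequality yields
$$
\|r\|_2\le\tfrac12\|r\|_2+\tfrac32,\qquad
\|\mu\|_2\le\tfrac12\|\mu\|_2+4\|r\|_2+5,\qquad
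\|x^\perp\|_2\le\tfrac{\sqrt{17}}{10}\|x^\perp\|_2+1 .
$$
Hence $\|r\|_2\le3$, $\|\mu\|_2\le34$, $\|x^\perp\|_2\le2$ and $\|z\|_2\le37$. The
inverse of the Cholesky factor thus has norm at most $73$. By (\ref{r}),
$r_\emptyset$ does not depend on $\xi_\emptyset$. Since
$z_\emptyset=u_l^T\xi_\emptyset+r_\emptyset$, each input has total effect $2^{-l}$ on
the output.

{\it Step 2: two stages.} Take $4^l+1$ disjoint copies of this network. Match the
outputs of the first $4^l$ copies with the inputs of the last, and join each pair by
an edge of weight one. The result has $N=16^l$ inputs, each with total effect
$4^{-l}=N^{-1/2}$ on the final output. It has at most $8N$ vertices, and its weights
are at least $N^{-1/4}/400$ in absolute value. Its Cholesky factor is block
triangular with two diagonal blocks and an off-diagonal block of norm one. So the
factor and its inverse have norms bounded by absolute constants.

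{\it Step 3: two parents.} Let $W$ be the weight matrix from Step 2. If $i$ has
parents $j_1,\dots,j_\nu$ with $\nu\ge3$, replace its equation by
$$
v_2=W_{j_1i}y_{j_1}+W_{j_2i}y_{j_2}+\varepsilon'_{i2},\qquad
v_m=v_{m-1}+W_{j_mi}y_{j_m}+\varepsilon'_{im}\quad(3\le m\le\nu),
$$
where $v_2,\dots,v_{\nu-1}$ are new variables and $v_\nu=y_i$. Properties (i), (iii)
and (iv) now hold. The new weight matrix has rows of norm at most $\max(1,\|W\|)$, so
(\ref{rowbound}) bounds $\|L_N\|$. Let $\varepsilon'$ be the full new vector of
innovations. The old variables satisfy the old equations, with each innovation
replaced by a sum of at most $400$ entries of $\varepsilon'$, over disjoint sets.
Hence $\|y\|_2\le K'\|\varepsilon'\|_2$ for an absolute constant $K'$. By the
Cauchy--Schwarz inequality, the sum of squares of the new variables is at most an
absolute constant times
$$
\sum_{i,j}W_{ji}^2y_j^2+\|\varepsilon'\|_2^2\le\|W\|^2\|y\|_2^2+\|\varepsilon'\|_2^2 .
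$$
This bounds $\|L_N^{-1}\|$ and proves (ii).
\end{proof}

In the two models below, $D_0=I$ and unused vertices are isolated. We bound
$\|L_0\|$ and $\|R_0\|$ in terms of $K$ alone. This fixes $\epsilon_*$, before $C_1$
and $c_2$ are chosen.

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
Let $N$ be the largest power of $16$ such that $N\le\lambda^{-2}$ and the network of
Proposition~\ref{prop} has at most $p-1$ vertices. Then
$N\ge c\min(\lambda^{-2},p)$. Add a vertex $h$, with an edge of weight $c_2\lambda$
to every input. The new row of weights has norm $c_2\lambda\sqrt N\le1$, so
$\|L_0\|\le K+1$ and $\|R_0\|\le2K+1$. Since $h$ has no parents,
$$
(\Sigma_0)_{ho}=(R_0)_{ho}=N\cdot c_2\lambda\cdot N^{-1/2}\ge c\min(1,\sqrt t).
$$
All other weights are at least $\sqrt\lambda/K>C_1\lambda$ in absolute value. By
Lemma~\ref{lem2}, with high probability $\DD$ is $\DD_0$ with the edges leaving $h$
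removed. Then $h$ is isolated in $\DD$, and $\Sigma_{ho}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(c)]
Let $N$ be the smallest power of $16$ with $N^{-1/2}\le c_2\lambda/2$, and let
$T=\lfloor(p-1)/(KN+1)\rfloor$. As $N\le C\lambda^{-2}$, we have $T\ge\max(1,ct)$
when $t\ge C$. Take vertices $h_0,\dots,h_T$ and $T$ copies of the network, with
outputs $o_1,\dots,o_T$. Join $h_{s-1}$ to each input of copy $s$ with weight
$N^{-1/2}$. Let $h_0$ have no parents, and set
$$
y_{h_s}=3y_{h_{s-1}}-3y_{o_s}+\varepsilon_{h_s},\qquad1\le s\le T .
$$
Then $\|L_0\|\le K+7$. Let $u$ be the unit vector equal to $N^{-1/2}$ on the inputs
and zero elsewhere. The variables and innovations of copy $s$ satisfy
$y^{(s)}=L_N^{-T}(\varepsilon^{(s)}+y_{h_{s-1}}u)$, and $(L_N^{-T}u)_o=1$ by
Proposition~\ref{prop}(iv). Therefore
$$
y_{h_s}=\varepsilon_{h_s}-3\,(L_N^{-T}\varepsilon^{(s)})_o .
$$
It follows that $\|(y_{h_s})_s\|_2\le(1+3K)\|\varepsilon\|_2$, and that the variables
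of all the copies together have norm at most $K(2+3K)\|\varepsilon\|_2$. So $\|R_0\|$
is bounded in terms of $K$.

Every vertex other than an input is strong, as its weights are at least
$c\sqrt\lambda$ in absolute value. By Lemma~\ref{lem2}, with high probability $\DD$
is $\DD_0$ with the edges entering the inputs removed. The only directed path from
$h_0$ to $h_T$ in this DAG is $h_0\to h_1\to\dots\to h_T$. By Lemma~\ref{lem1}(iii),
each of its weights is at least $2$, and $D_{h_0h_0}\ge1/2$. Thus
$\Sigma_{h_Th_T}\ge D_{h_0h_0}R_{h_0h_T}^2\ge4^T/2\ge2^T$.
\end{proof}

\begin{remark}
Exact cancellation is not needed in (c). Multiply each true weight by an arbitrary
factor in $[1-\delta,1+\delta]$. By (\ref{rowbound}), $L_0$ changes by at most
$\sqrt2\,\delta\|A_0\|$ in norm. For a small absolute constant $\delta$, the
eigenvalue bounds persist after decreasing $\epsilon_*$, and the last paragraph of
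the proof is unchanged.
\end{remark}

\section{Proof of Theorems \ref{thm2} and \ref{thm3}}\label{sec6}

Put $\Delta_R=\max_k\|(R-R_0)e_k\|_2$. If $\Delta_R\le1$ and $\|D-D_0\|\le1$, then
(\ref{decomp}) gives
\begin{equation}\label{entry}
\|\Sigma-\Sigma_0\|_{\max}\le C(\Delta_R+\|D-D_0\|).
\end{equation}
We need two lemmas to bound $\Delta_R$. Let $E'$ be the matrix obtained from $E$ by
keeping the columns of the strong vertices and setting the others to zero.

\begin{lemma}\label{lem3}
With high probability, $\|E'\|\le C\tau/\lambda$ and
$\max_k\|E'R_0e_k\|_2\le C\tau$.
\end{lemma}

\begin{proof}
The rows of $A_0$ have bounded norm, so a vertex has at most $C\lambda^{-2}$ strong
children in $\DD_0$. By (\ref{rowbound}), any matrix $B$ supported on the true edges
entering strong vertices satisfies
\begin{equation}\label{mask}
\|B\|\le C\|B\|_{\max}/\lambda .
\end{equation}
The first claim follows from Lemma~\ref{lem2}.

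For each strong $i$, let $M=pa_i(\DD_0)$ and draw $(D^*_{ii},A^*_{Mi})$ from
(\ref{post}), independently over $i$ given the data. Couple these draws so that they
equal $(D_{ii},A_{Mi})$ whenever $pa_i(\DD)=M$. By Lemma~\ref{lem2}, they do so for
all strong $i$ with high probability. Let $\bm Y_M$ consist of the columns of
$\bm Y$ indexed by $M$, and let $\bm\varepsilon_i=\bm YL_0e_i$. Then
$$
A^*_{Mi}-(A_0)_{Mi}
=\tfrac1n\tS_{MM}^{-1}\bm Y_M^T\bm\varepsilon_i
+(D^*_{ii}/n)^{1/2}\tS_{MM}^{-1/2}Z_i
+\tfrac1n\tS_{MM}^{-1}(UL_0)_{Mi},
$$
where the $Z_i$ are standard normal vectors, independent of each other and of
$(\bm Y,D^*)$. On the event $G$ from the proof of Lemma~\ref{lem1}, the third terms
form a matrix of norm at most $C/(n\lambda)\le C\tau$, by (\ref{mask}). Call the
first two terms $V_i$ and $W_i$. Replace both by zero if the least eigenvalue of
$\tS_{MM}$ is below $\epsilon_0/2$, and replace $W_i$ by zero if
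$D_{ii}^*>2/\epsilon_0$. With high probability, nothing is replaced.

Fix $k$ and let $v=R_0e_k$, a non-random vector of bounded norm. A centered normal
vector $X$ with $\mathbb E\|X\|_2^2\le\sigma^2$ satisfies
$\mathbb E\exp\{\|X\|_2^2/(4\sigma^2)\}\le\sqrt2$, by diagonalization and Jensen's
inequality. Given $(\bm Y,D^*)$, this applies to $\sum_iv_iW_i$ with $\sigma^2=C/n$.

Given the columns of $\bm Y$ with labels above $i$, the vector $V_i$ is centered
normal with a covariance matrix $\Gamma_i$ such that $\|\Gamma_i\|\le C/n$. Put
$V_i^+=V_i+(Cn^{-1}I_M-\Gamma_i)^{1/2}Z_i^+$, with new independent standard normal
vectors $Z_i^+$. Conditioning successively from $i=p$ downwards shows that the
$V_i^+$ are independent $N(0,Cn^{-1}I_M)$ vectors. So the exponential bound holds for
$\sum_iv_iV_i^+$ with $\sigma^2$ of order $1/n$. Since
$V_i=\mathbb E(V_i^+\mid\bm Y)$, Jensen's inequality transfers it to
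$\sum_iv_iV_i$. By Markov's inequality, each of the two sums exceeds $C\tau$ in norm
with probability at most $\sqrt2\,\bar p^{-2}$. A union bound over $k$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
All vertices are strong, so $E=E'$. By Lemma~\ref{lem3},
$\|E\|\le C/\sqrt{C_0}\le\epsilon_0/2$, and hence $\|R\|\le2/\epsilon_0$. The identity
$R-R_0=RER_0$ and Lemma~\ref{lem3} give $\Delta_R\le C\tau$. Lemmas~\ref{lem1}(iii)
and~\ref{lem2} give $\|D-D_0\|\le C\tau$. Now apply (\ref{entry}).
\end{proof}

When some edges are weak, the posterior may select false parents in their place. The
next lemma shows that no vertex is selected too often.

\begin{lemma}\label{lem4}
With high probability, $\|E\|\le C$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem1}. Each column of $E$ has at most $2d$ non-zero
entries. If $j\notin pa_i(\DD)$, then $E_{ji}=-(A_0)_{ji}$, and otherwise
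$|E_{ji}|\le C_1\lambda$. By (\ref{rowbound}), it suffices to show that every vertex
$j$ has at most $C\lambda^{-2}$ children in $\DD$.

Fix a small constant $\eta>0$. Let $\mathscr G$ be the undirected graph joining $k$
and $k'$ when $|(\Sigma_0)_{kk'}|\ge\eta$. Its degrees are at most
$(\epsilon_0\eta)^{-2}$. Suppose that $j\in M=pa_i(\DD)$. Let $F=M\cup pa_i(\DD_0)$,
and let $J$ be the component of $j$ in the subgraph of $\mathscr G$ induced by $F$.
We claim that $|(A_0)_{ki}|\ge\eta\lambda$ for some $k\in J$. Suppose not, and put
$H=J\cap M$ and $b=Ee_i$. Then
$$
(\Sigma_0)_{HH}b_H=(\Sigma_0b)_H-(\Sigma_0)_{H,J\setminus M}\,b_{J\setminus M}
-(\Sigma_0)_{H,F\setminus J}\,b_{F\setminus J}.
$$
The first term on the right is $O(\tau)$ by Lemma~\ref{lem1}(ii). The second is
$O(\eta\lambda)$, since $b_k=-(A_0)_{ki}$ outside $M$. The third is $O(\eta\lambda)$,
since no edge of $\mathscr G$ joins $J$ to $F\setminus J$. Hence
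$|A_{ji}|\le|b_j|+\eta\lambda\le C(\tau+\eta\lambda)$, with $C$ free of $\eta$. For
small $\eta$ this contradicts Lemma~\ref{lem1}(ii), which proves the claim.

The vertex $k$ is within distance $2d$ of $j$ in $\mathscr G$, so there are at most
$C$ choices for it. For each of them, at most $C(\eta\lambda)^{-2}$ vertices $i$ have
$|(A_0)_{ki}|\ge\eta\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
Work on the events of Lemmas~\ref{lem1}, \ref{lem3} and~\ref{lem4}, and fix a vertex
$o$. We have the finite expansions $R-R_0=R_0\sum_{m\ge1}(ER_0)^m$ and
$R_0=\sum_{k\ge0}A_0^k$. On $\ell_2$, the matrices $E$ and $A_0$ have norms at most
$C$ and $\theta$. On $\ell_1$, they have norms at most $C_1\lambda$ and
$\theta\sqrt d$. Hence, with $k=k_1+\dots+k_m$,
\begin{equation}\label{word}
\|EA_0^{k_m}\cdots EA_0^{k_1}e_o\|_2\le C^m\theta^k\min(1,\lambda^md^{k/2}).
\end{equation}
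Use $\min(1,x)\le x^{\gamma/2}$ and $\theta d^{\gamma/4}\le\sqrt\theta<1$, and sum
over $k_1,\dots,k_m$. This gives $\|(ER_0)^me_o\|_2\le(C\lambda^{\gamma/2})^m$, so
the terms with $m\ge2$ contribute at most $C\lambda^\gamma$. As
$\|D-D_0\|\le C\lambda$, by (\ref{entry}) it remains to show that
$\|ER_0e_o\|_2\le C\lambda^\gamma$.

By (\ref{word}), $\|ER_0e_o\|_2\le C\sum_k\theta^k\min(1,\lambda d^{k/2})$. If
$d\theta^2<1$, this is at most $C\lambda$. If $d\theta^2>1$, the terms increase
geometrically up to $k_*=2\log(1/\lambda)/\log d$ and then decrease geometrically.
The sum is then at most $C\theta^{k_*}=C\lambda^\gamma$.

Now let $d\theta^2=1$, and let $\mathcal W$ be the set of vertices that are not
strong. Every column of $A_0$ has $\ell_1$ norm at most one. A column indexed by
$\mathcal W$ has $\ell_1$ norm at most $\theta\sqrt{d-1}+C_1\lambda\le1-c$. Let
$v^{(k)}=|A_0|^ke_o$, where the absolute value is taken entrywise. Then
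$$
\|v^{(k+1)}\|_1\le\|v^{(k)}\|_1-c\sum_{i\in\mathcal W}v_i^{(k)} .
$$
Summing over $k$ gives $\sum_{i\in\mathcal W}|(R_0e_o)_i|\le1/c$. Hence
$\|(E-E')R_0e_o\|_1\le C\lambda$, while $\|E'R_0e_o\|_2\le C\tau$ by
Lemma~\ref{lem3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Take $D_0=I$. If $\|A_0\|\le\theta$, the eigenvalues of $\Omega_0$ lie in
$[(1-\theta)^2,(1+\theta)^2]\subseteq[\epsilon_0,\epsilon_0^{-1}]$. If $\gamma=1$, a
single edge of weight $c_2\lambda$ suffices, by Lemma~\ref{lem2}.

If $\gamma<1$, let $l$ be the largest integer with $d^l\le\theta^2\lambda^{-2}/2$.
Take a complete $d$-ary tree of depth $l$, with all edges directed towards the root
$o$ and of weight $\theta/\sqrt d$. Add a vertex $h$, with an edge of weight
$c_2\lambda$ to each leaf. This uses at most $2d^l\le\lambda^{-2}\le p$ vertices. Up
to permutations of rows and of columns, the non-zero part of $A_0$ is a direct sum of
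columns of norm $\theta$ and one row of norm $c_2\lambda d^{l/2}\le\theta$. So
$\|A_0\|\le\theta$. Since $\theta=d^{-\gamma/2}$,
$$
(\Sigma_0)_{ho}=c_2\lambda\,d^{l/2}\theta^l\ge c\,d^{-l\gamma/2}\ge c\lambda^\gamma .
$$
By Lemma~\ref{lem2}, with high probability $h$ is isolated in $\DD$, and then
$\Sigma_{ho}=0$.
\end{proof}

\begin{remark}
Two parents are necessary in Theorem~\ref{thm1}(b) and (c). If $d=1$, the vector
$R_0e_o$ is supported on one path $o=i_0,i_1,\dots$, with values $v_0,v_1,\dots$, and
its part from $i_k$ onwards is $v_kR_0e_{i_k}$. Hence
$\sum_{m\ge k}v_m^2\le\epsilon_0^{-2}v_k^2$, and these tail sums decrease
geometrically. So $R_0$ is bounded on $\ell_1$. The expansion of $R-R_0$,
Lemma~\ref{lem1}(iii) and (\ref{entry}) then give
$\|\Sigma-\Sigma_0\|_{\max}\le C\lambda$ with high probability.
\end{remark}

\section{Discussion: Comparison with existing rates}\label{sec7}

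\subsection{Comparison: Rates for the Cholesky factor}

For fixed $d$ and no signal condition, Lee, Lee and Lin \cite{LLL} obtain the rate
$\sqrt{\log p/n}$ for each regression under their prior. Lemma~\ref{lem1}(iii) is the
analogue for the DAG-Wishart prior. Summing over the regressions and inverting gives
the rate $\sqrt t$ for $\Sigma$ when $t\to0$. Theorem~\ref{thm1} shows that this
simple bound cannot be improved even for one entry, and determines what replaces it
when $t$ is large.

The loss is not inherent in the estimation problem, or in reporting a sparse DAG.
Among covariance matrices with inverse in $\mathcal C_p(d,\epsilon_0)$, one that is
closest to $S$ in $\|\cdot\|_{\max}$ has error at most $2\|S-\Sigma_0\|_{\max}$, which
is $O(\tau)$ in probability. The posterior fails because it judges each weak edge
within its own regression, whereas the evidence for these edges lies in their joint
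effect on a distant descendant. Our lower bounds use only that the weak edges are
dropped and that the other parent sets and parameters are estimated consistently.
They therefore apply to any other procedure that has these properties in the same
models.

\subsection{Comparison: Rates in the spectral norm}

Theorem~\ref{thm2} cannot be deduced from a spectral norm bound. Let vertex $p$ be
the only parent of the $N=p-1$ others, with weights $N^{-1/2}$ and $D_0=I$, where
$\log n\ll N\ll\lambda^{-2}$. The signal condition holds. Given the data, $\DD=\DD_0$
and $D$, the entries $\Omega_{pi}=-A_{pi}/D_{ii}$, $i<p$, are independent normal
variables, with variances of order $1/n$ on the events of Lemma~\ref{lem1}. So
$\|\Omega-\Omega_0\|\ge c\sqrt{N/n}\gg\tau$ with high probability. In particular, the
rate $d^2\sqrt{\log p/n}$ in \cite[Theorem E.1]{CKG} requires $d$ to bound the number
of children as well, a condition imposed in \cite{LLL}. Theorem~\ref{thm2} shows that
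the entries of $\Sigma$ need no such condition.

\subsection{Scope of the results}

We have kept $d$ and $\epsilon_0$ fixed, and have not matched the constants in the
exponent of Theorem~\ref{thm1}. The constant $\epsilon_*$ produced by our construction
is very small. For any $\epsilon_0<1$, Theorem~\ref{thm3}(b) with
$\theta=1-\sqrt{\epsilon_0}$ still shows that the exponent of the rate is at most of
order $1/\log d$. We do not know, for a given $d$, the largest $\epsilon_0$ at which
consistency fails.

\end{document}
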